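# Gauss-Seidel Iterative Thresholding for $l_q$ Regularized Least Squares Is Chaotic and Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Seidel iterative thresholding algorithm (GAITA) of Zeng, Peng and Lin solves $l_q$ ($0<q<1$) regularized least squares one coordinate at a time. We show that its output is chaotic in the Gaussian compressed sensing model with $m$ noisy measurements and proportional dimensions. A perturbation of the data of norm $o(m^{-1/2})$ changes no sign in the first sweep, whereas one of norm $\gg m^{-1/2}$ changes a positive fraction of the signs. For sufficiently sparse signals the damage is permanent: the two runs converge to strict local minimizers whose supports differ in $\Theta(m)$ places, although the data differ by $o(1)$. We also prove that no algorithm using $m^{2/3}/\log^2m$ exact, adaptive matrix-vector products can approximate a single sweep to small constant relative error. For $q=1$, in contrast, the sweep is Lipschitz and a bounded number of products suffices.

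## 1. Introduction

This paper concerns the problem

$$
(l_q\mathrm{LS})\qquad \min_{x\in\mathbf R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_q^q\Big\},
$$

where $A\in\mathbf R^{m\times N}$ has columns $A_j$, $\lambda>0$, $0<q<1$, and $\|\cdot\|$ is the Euclidean or operator norm. Since the problem is non-convex, the estimator used in practice is the point that a particular algorithm reaches. We study how this point depends on the data.

### 1.1 Jacobi iteration and Gauss-Seidel iteration

For a step size $\mu>0$ put

$$
\eta=(2\lambda\mu(1-q))^{\frac1{2-q}},\qquad \tau=\frac{2-q}{2-2q}\,\eta,\qquad \theta=\frac\tau\mu .
$$

The thresholding function $\mathcal T$ is odd and vanishes on $(-\tau,\tau)$. For $z>\tau$ it is the root $u>\eta$ of $u+\lambda\mu qu^{q-1}=z$ [2]. Thus it jumps by $\eta$ at $\pm\tau$.

The Jacobi algorithm (JAITA) repeats $x\leftarrow\mathcal T(x+\mu A^T(y-Ax))$. GAITA [1] repeats the *sweep*

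$$
x_j\leftarrow\mathcal T\big(x_j+\mu A_j^T(y-Ax)\big),\qquad j=1,\dots,N,
$$

always using the latest $x$. At a tie, a coordinate stays zero or nonzero as it was. We start from $0$ and write $x^s(y)$ for the iterate after $s$ sweeps and $x^\infty(y)$ for the limit. We call $r=y-Ax$ the residual and $A_j^Tr$ the *field* of coordinate $j$. A zero coordinate is activated exactly when its field exceeds $\theta$ in absolute value.

### 1.2 Why does the updating rule matter?

According to [1], if $\mu<1/L_{\max}$ with $L_{\max}=\max_j\|A_j\|^2$, then GAITA settles on a support after finitely many steps. Under an eigenvalue condition its limit is a strict local minimizer. That paper closes by observing that sequential updates may be an obstacle to parallel implementation. This raises two questions.

**(Q1)** Is the support found by GAITA reproducible under negligible changes of the data?

**(Q2)** Can a Gauss-Seidel sweep be imitated by a few Jacobi-type steps?

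The following heuristic suggests that both answers are negative. If two runs disagree in $n$ coordinates, their next fields differ by about $\sqrt{n/m}$. A jump of $\mathcal T$ then falls between the two fields with probability of the same order. Under the Gauss-Seidel rule each new disagreement acts immediately, so the fraction $d$ of disagreements follows $\dot d\approx c\sqrt d$ along the sweep. This equation has a nonzero solution starting from $d=0$.

### 1.3 Related Literatures

The convergence of cyclic descent for non-convex penalties is studied in [1, 3, 4, 5]. Breiman [6] drew attention to the instability of subset selection, and continuity of the thresholding rule has long been recommended [7, 4]. Discontinuity alone, however, produces only a proportional response. In the model below, a perturbation $v$ of $y$ changes $O(\sqrt m\|v\|)$ signs on average in the first Jacobi step. The effect studied here does not shrink with $\|v\|$.

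The square-root mechanism is not new. Van Vreeswijk and Sompolinsky [8] found it by mean-field arguments in asymmetric networks of binary neurons. Those networks fluctuate forever, while GAITA descends an objective and converges, so its later sweeps might repair the damage.

Parallel iterations on Gaussian matrices are described by state evolution [9]. Dandi, Gamarnik, Pernice and Zdeborová [10] approach sequential spin dynamics through a large fixed number of parallel blocks, and conjecture that this gives the correct limiting law. Our results show that for GAITA such an approximation cannot be correct path by path. They do not rule out agreement in law. Recent comparisons of sequential and parallel updates include [13, 14].

We use the Gaussian conditioning technique of [9] and the cavity idea of [11]. Lower bounds for solving linear regression by matrix-vector products appear in [12]. We know of no earlier theorem answering (Q1) or (Q2).

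### 1.4 Contributions

Theorem 3.1 shows that the stability of one sweep breaks down exactly at the scale $\|v\|\asymp m^{-1/2}$, for all aspect ratios and sparsity ratios. Theorem 3.5 answers (Q1). It shows that the instability survives all later sweeps for sufficiently sparse signals, even though the restricted isometry constants are then as small as we please. Theorem 4.1 answers (Q2) with a polynomial lower bound that applies to every matrix-vector method. Proposition 4.2 shows that the one-sweep phenomena disappear at $q=1$.

### 1.5 Organization

Section 2 fixes the model and collects tools. Section 3 treats (Q1), Section 4 treats (Q2), and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

We use the noisy model of [1, Section 4.1], without normalizing the columns. Let $m\to\infty$ with $N/m\to\beta\in(0,\infty)$ and $k/m\to\gamma\in(0,\beta]$. Let $I^*$ be any set of $k$ indices, and let

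$$
y=Ax^*+w .
$$

Here $A$, $x^*$ and $w$ are independent. The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$. The entries of $x^*$ are i.i.d. $\mathcal N(0,1)$ on $I^*$ and zero elsewhere. The noise is $w\sim\mathcal N(0,\sigma^2\frac km I)$, so the signal-to-noise ratio is $\sigma^{-2}$. We fix $q$, $\lambda$, $\sigma>0$ and $\mu\in(0,1)$.

"W.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $q,\lambda,\mu,\sigma,\beta$, and not on $\gamma$. The symbol $o(1)$ refers to $m\to\infty$, while $\varepsilon_\gamma$ denotes deterministic quantities that tend to zero with $\gamma$.

For $z>\tau$ we have $\mathcal T'(z)=(1-\frac q2(\eta/\mathcal T(z))^{2-q})^{-1}$. This derivative is strictly decreasing and lies in $(1,\ell]$, where $\ell=(1-q/2)^{-1}$. Hence

$$
|\mathcal T(z)-\mathcal T(z')|\le\ell|z-z'|+2\eta\,\mathbf 1\{\operatorname{sgn}\mathcal T(z)\ne\operatorname{sgn}\mathcal T(z')\}.\tag{2.1}
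$$

By [1, Property 3.1], an update of size $\Delta$ lowers $T_\lambda$ by at least $\frac12(\mu^{-1}-L_{\max})\Delta^2$. Here $\max_j|\|A_j\|-1|\to0$ in probability. Define the remaining movement

$$
t_s=\sum_{i\ge s}\|x^{i+1}-x^i\|^2 .
$$

Then w.h.p., at all times,

$$
\|r\|\le\|y\|\le C\sqrt k,\qquad\|x\|_0\le Ck,\qquad t_0\le Ck.\tag{2.2}
$$

Write $A^TA=I+L+U$, with $L$ strictly lower triangular and $U$ upper triangular. A sweep satisfies

$$
x^{s+1}=\mathcal T\big((1-\mu)x^s+\mu(x^*+\xi^s)\big),\qquad
\xi^s=A^Tw+L(x^*-x^{s+1})+U(x^*-x^s).\tag{2.3}
$$

**Lemma 2.1.** *Fix $\alpha\in(0,1]$. W.h.p., all submatrices of $L$ and $U$ with at most $\alpha N$ rows and columns have norm at most $C\sqrt{\alpha\log(e/\alpha)}$. The submatrices indexed by $I^*\times I^*$ have norm at most $C\sqrt\gamma$.*

**Proof.** For unit vectors $u,u'$, both $u^TLu'$ and $u^TUu'$ are centered quadratic forms in standard Gaussians. Their matrices have Frobenius norm at most $m^{-1/2}$ and operator norm at most $m^{-1}$. The Hanson-Wright inequality [15] bounds their tails at $t$ by $2e^{-cm\min(t,t^2)}$. Take a union bound over the index sets and over $1/4$-nets of the unit spheres. ∎

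We may regard $A_0=w/(\sigma\sqrt k)$ as one more Gaussian column, so the lemma also controls $A^Tw$. For small $\gamma$ put $\delta=\sqrt{\gamma\log(1/\gamma)}$. Blocks of size $Ck$ then have norm at most $C\delta$. In particular, $A$ is an isometry up to a factor $1\pm C\delta$ on $Ck$-sparse vectors, and $\|x^s\|\le C\sqrt k$.

**Lemma 2.2.** *Let $Y_i$ be adapted indicators with conditional means $p_i$. With probability at least $1-2e^{-t}$, for all $j$,*

$$
\tfrac12\sum_{i<j}p_i-t\le\sum_{i<j}Y_i\le2\sum_{i<j}p_i+t .
$$

This follows from the maximal inequality for the supermartingales $\exp\sum(Y_i-2p_i)$ and $\exp\sum(p_i/2-Y_i)$.

## 3. Sensitivity Analysis

Throughout this section, $v=v_m\in\mathbf R^m$ is deterministic. For example, it may alter a single measurement.

### 3.1 The First Sweep

**Theorem 3.1.** *For every $\beta$ and $\gamma$, the following hold w.h.p.*

*(a) If $\sqrt m\|v\|\to0$, then $x^1(y)$ and $x^1(y+v)$ have the same signs, and their distance is at most $C\|v\|$.*

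*(b) If $\sqrt m\|v\|\to\infty$, then their signs differ in at least $c\gamma k$ coordinates. Moreover, once a third of $I^*$ has been visited, the two residuals stay at squared distance at least $c\gamma k$ until the sweep ends.*

The proof is in Appendix A.1. Since $\|y\|\asymp\sqrt m$, the critical relative precision is $1/m$.

### 3.2 The Later Sweeps

For the rest of this section, $\gamma$ is sufficiently small and $q/2<\mu<1$. The latter gives $\kappa:=\ell(1-\mu)<1$. It includes the step size $0.95$ suggested in [1].

**Lemma 3.2.** *W.h.p., $\|x^{s'}-x^s\|^2\le C(t_s-t_{s'})$ for all $s<s'$. In particular, $x^s$ converges.*

The proof is in Appendix A.2. Next we compare GAITA with the scalar recursion obtained by dropping $\xi^s$ from (2.3):

$$
\phi_0=0,\qquad\phi_{s+1}(a)=\mathcal T\big((1-\mu)\phi_s(a)+\mu a\big).
$$

Put $K=\lceil\log^2(1/\gamma)\rceil$. Call $j$ *$b$-calm* if $|\xi_j^s|\le b$ for all $s\le4K$.

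**Lemma 3.3.** *There are constants $b_0>0$ and $\bar\mu>1$ with the following properties, where $\bar\eta=(2\lambda\bar\mu(1-q))^{1/(2-q)}$.*

*(a) During the first $4K+1$ sweeps, a $b_0$-calm coordinate keeps its sign once activated. While $0<|x_j|\le\bar\eta$, it moves by at least $\mu b_0$ per sweep.*

*(b) W.h.p., $\|x^s-\phi_s(x^*)\|^2\le\gamma^{1/4}k$ for all $s\le4K+1$. All but $\gamma^{1/4}k$ coordinates have the sign of $\phi_s(x_j^*)$ throughout these sweeps. The bound for $s=1$ holds for every $\mu\in(0,1)$.*

*(c) The expected number of coordinates that are not $b_0$-calm is at most $\varepsilon_\gamma\gamma k+o(k)$.*

The proof is in Appendix A.3. The main difficulty is that $K$ does not grow with $m$. A slow cascade of support changes could last for many more sweeps and undo the first one. The next lemma shows that any such cascade is too small.

**Lemma 3.4.** *Let $\bar t_s=\min(t_s,Ck)$, with $C$ as in (2.2). Then $\mathbf E\,\bar t_{3K}\le\varepsilon_\gamma\gamma k+o(k)$.*

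The proof is in Appendix A.4. It uses $q>0$ in an essential way. The active coordinates relax at a continuum of different rates, so the field of an inactive coordinate oscillates many times. It is therefore unlikely to be near its running maximum at a late time.

### 3.3 The Limit Point

**Theorem 3.5.** *Let $0<q<1$ and $q/2<\mu<1$, and fix any $\lambda,\sigma,\beta>0$. There is $c>0$ such that, for every $\epsilon>0$, the following holds for all sufficiently small $\gamma$. If $\|v\|\to0$ and $\sqrt m\|v\|\to\infty$, then*

$$
\liminf_{m\to\infty}\ \mathbf P\Big(\big|\operatorname{Supp}x^\infty(y+v)\setminus\operatorname{Supp}x^\infty(y)\big|\ge c\gamma k\Big)\ge1-\epsilon .
$$

The proof is in Appendix A.5. On either support $I$ we have $\lambda_{\min}(A_I^TA_I)\ge1-C\delta>q/(2\mu)$. By [1, Theorem 3.12(b)], both limits are strict local minimizers. Thus the instability occurs in the range where the local theory is most favorable.

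## 4. Comparison with Jacobi-Type Methods

A *method with $n$ products* receives $y$. It chooses $n$ vectors $u$ adaptively, and for each one it receives $Au$ or $A^Tu$ exactly. It then returns a vector $\hat x$. It may be randomized and may do unlimited computation between products. This class contains JAITA, its accelerated variants, approximate message passing, and block-parallel versions of GAITA.

**Theorem 4.1.** *For every $0<q<1$, $\mu\in(0,1)$ and $\lambda,\sigma,\beta,\gamma$, there is $c>0$ such that every method with at most $m^{2/3}/\log^2m$ products satisfies, w.h.p.,*

$$
\|\hat x-x^1(y)\|^2\ge ck .
$$

*This remains true if the method is also given $x^*$ and $w$.*

The proof is in Appendix A.6. A sweep costs only as much arithmetic as two products, so the obstruction comes from the order of the operations. The convex case behaves differently.

**Proposition 4.2.** *Let $\mathcal T$ be soft thresholding ($q=1$). W.h.p., the map $y\mapsto x^1(y)$ is $C$-Lipschitz. For fixed $n$, updating $n$ consecutive equal blocks in turn, each in parallel, uses $2n$ products. W.h.p. its output satisfies $\|\hat x-x^1\|\le C\sqrt{\log(en)/n}\,\|\hat x\|$.*

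**Proof.** We have $x^1=\mathcal T(\mu(A^Ty-Lx^1))$. Suppose that $\hat x=\mathcal T(\mu(A^Ty+p-L\hat x))$, and put $\Delta=\hat x-x^1$. Soft thresholding is firmly nonexpansive, and $2\Delta^TL\Delta\ge-L_{\max}\|\Delta\|^2$. Hence

$$
\|\Delta\|^2\le\mu\langle\Delta,p-L\Delta\rangle\le\mu\|\Delta\|\|p\|+\tfrac12\mu L_{\max}\|\Delta\|^2 ,
$$

and $\|\Delta\|\le C\|p\|$. For the first claim take $p=A^Tv$. For the second take $p=L_0\hat x$, where $L_0$ is the block diagonal part of $L$, and apply Lemma 2.1. ∎

## 5. Conclusion

For Gaussian compressed sensing with $0<q<1$ we have proved the following.

(i) One sweep of GAITA is stable below relative precision $1/m$ and chaotic above it.

(ii) For sparse enough signals, the chaos reaches the support of the limit point.

(iii) Matrix-vector methods need polynomially many steps to approximate one sweep.

These results concern reproducing the output of GAITA. They do not say that its estimation error is large, or that a parallel method cannot find an equally good estimate. We have not determined whether (ii) holds for every $\gamma$, or whether the exponent $2/3$ in Theorem 4.1 can be raised to $1$.

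## Appendix

### A.1 Proof of Theorem 3.1

Let $r_j$ and $r_j+\rho_j$ be the residuals of the two runs just before their first visit to $j$. Thus $r_1=y$ and $\rho_1=v$. Let $n_j$ count the sign disagreements before $j$, and put $\Delta=x^1(y+v)-x^1(y)$.

*Step 1: conditioning.* Let $\mathcal F_j$ be generated by $x^*,y,A_1,\dots,A_{j-1}$. Put

$$
R_j=y-\sum_{i<j}A_ix_i^*,\qquad V_j=\sigma^2k+\sum_{i\ge j}(x_i^*)^2 .
$$

Given $\mathcal F_j$,

$$
A_j\sim\mathcal N\Big(\frac{x_j^*R_j}{V_j},\ \frac{1-(x_j^*)^2/V_j}{m}\,I\Big).\tag{A.1}
$$

W.h.p., uniformly in $j$, we have $V_j\asymp k$, $\|R_j\|^2=V_j+o(k)$ and $(x_j^*)^2\le C\log m$. For $\mathcal F_j$-measurable unit vectors $e_j$, the standardized variables $A_j^Te_j$ are i.i.d. normal. Therefore, w.h.p.,

$$
\sum_j(A_j^Te_j)^2\le C,\qquad\max_j(A_j^Te_j)^2=o(1).\tag{A.2}
$$

If $\|A_j\|^2\ge\frac12$, then for any vector $\rho$ and scalar $z$,

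$$
\|\rho-A_jz\|^2\ge\|\rho\|^2+\tfrac14z^2-4(A_j^T\rho)^2 .
$$

Iterate this inequality, using (A.2) for the directions of $r_j$ and of $\rho_j$. Each disagreement has $|\Delta_j|\ge\eta$. Thus, w.h.p., for all $j$,

$$
ck\le\|r_j\|^2\le Ck,\qquad\|\rho_j\|^2\ge c(\|v\|^2+n_j).\tag{A.3}
$$

We also have, w.h.p.,

$$
|\langle R_j,r_j\rangle/V_j-1|\le C\sqrt\gamma.\tag{A.4}
$$

For $\gamma$ bounded below, this follows from Cauchy-Schwarz. For small $\gamma$, note that $r_j-R_j=\sum_{i<j}A_i(x_i^*-x_i^1)$, while $R_j$ involves only $A_0$ and columns $i\ge j$ in $I^*$. By Lemmas 2.1 and 3.3(b), the terms with $i\in I^*$ contribute at most $C\sqrt\gamma k$ to $\langle R_j,r_j-R_j\rangle$. The other terms contribute at most $C\delta\gamma^{1/8}k$.

The bounds at index $j$ are $\mathcal F_j$-measurable. Below we stop the process if one of them fails.

*Step 2: the chance of a new disagreement.* Call $j\in I^*$ a *candidate* if $|x_j^*-\theta|\le\sqrt\gamma$. We claim that a candidate produces a disagreement with conditional probability at least

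$$
c\min(1,\|\rho_j\|/\sqrt k).\tag{A.5}
$$

Put $h=A_j^Tr_j$ and $u=A_j^T\rho_j$. Write $\rho_j=\epsilon r_j+\rho^\perp$ with $\rho^\perp\perp r_j$. Then $u=\epsilon h+u^\perp$, where $u^\perp$ is conditionally independent of $h$. Its standard deviation is of order $\|\rho^\perp\|/\sqrt m$, and its mean is $O(\|\rho^\perp\|/\sqrt k)$.

Let $d=\|\rho_j\|/\sqrt m$ and $b=c_2\min(d,\sqrt\gamma)$, with $c_2$ small. By (A.1), (A.3) and (A.4), $h$ has density at least $c/\sqrt\gamma$ on $[\theta-b,\theta+b]$. Let $M(h)$ be the conditional mean of $u$ given $h$, and let $c_1$ be a small constant.

- If $\|\rho^\perp\|\ge c_1\|\rho_j\|$, then $u$ has conditional standard deviation at least $cd$. On this interval $|M(h)-M(\theta)|\le Cd$.
- Otherwise $|\epsilon|\ge c\|\rho_j\|/\sqrt k$, and $\epsilon h$ dominates the mean of $u^\perp$. On this interval $M$ has constant sign and $|M|\ge b$.

In both cases, with conditional probability at least $c$, $u$ exceeds $b$ in the direction of the sign of $M(\theta)$. Requiring $h$ to lie in the opposite half of the interval puts $h$ and $h+u$ on different sides of $\theta$. This proves (A.5).

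*Step 3: growth.* Measure time in candidates. By (A.3) and (A.5), the successive waiting times for disagreements are dominated by independent geometric variables with means

$$
C\max\big(1,\sqrt{k/(\|v\|^2+i)}\big),\qquad i=0,1,\dots
$$

Under the hypothesis of (b), the first has mean $o(k)$. The sum of the next $c_3\gamma k$ has mean at most $C\sqrt{c_3\gamma}\,k$ and variance $O(k\log k)$. The first third of $I^*$ contains at least $c\sqrt\gamma k$ candidates w.h.p. Choosing $c_3$ small and using (A.3) proves (b).

*Step 4: stability.* Before the first disagreement, $|\Delta_j|\le\ell|u|$, so $\|\rho_{j+1}\|^2\le\|\rho_j\|^2+Cu^2$. By (A.2), $\|\rho_j\|\le C\|v\|$ and $\sum\Delta_j^2\le C\|v\|^2$ up to that time.

Under the hypothesis of (a), $|\epsilon|\le\frac12$. A disagreement then requires $\big||h|-\theta\big|\le2(|\epsilon|\theta+|u^\perp|)$. This has conditional probability $O((1+|x_j^*|)\|v\|/\sqrt m)$, with a constant depending on $\gamma$. The sum over $j$ is $O(\sqrt m\|v\|)=o(1)$. ∎

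### A.2 Proof of Lemma 3.2

Let $F$ count the sign differences between $x^{s+1}$ and $x^{s'}$. Each requires a move of size at least $\eta$, so $\eta^2F\le t_s-t_{s'}$. Subtract (2.3) at $s$ from (2.3) at $s'-1$, on the union of the two supports. By (2.1) and Lemma 2.1,

$$
(1-C\delta)\|x^{s'}-x^{s+1}\|\le(\kappa+C\delta)\|x^{s'-1}-x^s\|+2\eta\sqrt F .
$$

Both norms differ from $\|x^{s'}-x^s\|$ by at most $\sqrt{t_s-t_{s'}}$. Since $\kappa<1$ and $\delta$ is small, the lemma follows. ∎

### A.3 Proof of Lemma 3.3

(a) The function $\psi(u)=u+\lambda qu^{q-1}$ is convex, and $\psi(\eta)=\theta-(\mu^{-1}-1)\eta<\theta$. For $\bar\mu=1$ we also have $\psi(\bar\eta)=\mu^{(1-q)/(2-q)}\theta<\theta$. Choose $\bar\mu>1$ and $b_0>0$ so that $\psi\le\theta-3b_0$ on $[\eta,\bar\eta]$. Since $\mathcal T'\ge1$,

$$
\mathcal T((1-\mu)u+\mu h)\ge u+\mu b_0\qquad\text{for }\eta\le u\le\bar\eta,\ \ h\ge\theta-2b_0 .
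$$

By monotonicity, the left side is positive for all $u\ge\eta$. After a positive activation, a $b_0$-calm coordinate has $x_j^*+\xi_j^s\ge\theta-2b_0$. The negative case is symmetric.

(b) By Lemma 2.1, $\xi^s$ has norm at most $C\delta\sqrt k$ on any $Ck$ coordinates. Take $b=\delta^{2/3}$. At most $CK\delta^2k/b^2$ coordinates are not $b$-calm, and at most $Cbk$ satisfy $\big||x_j^*|-\theta\big|\le b$. By (a), all other coordinates have the signs of $\phi_s(x_j^*)$.

Put $e^s=x^s-\phi_s(x^*)$. Then $e^0=0$, and (2.1) gives

$$
\|e^{s+1}\|\le\kappa\|e^s\|+C(K\delta^{2/3}k)^{1/2}.
$$

This proves (b), because $K\delta^{2/3}/\gamma^{1/4}\to0$ as $\gamma\to0$.

(c) Write $\xi^s=\bar\xi^s-Le^{s+1}-Ue^s$, where $\bar\xi^s$ is defined with $\phi_s(x^*)$ in place of $x^s$. Up to an $o(1)$ diagonal term, $\bar\xi_j^s$ is the inner product of $A_j$ with an independent vector, whose norm is at most $C\sqrt k$ w.h.p. Hence

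$$
\mathbf P(|\bar\xi_j^s|>b_0/2)\le2e^{-c/\gamma}+o(1).
$$

By (b) and Lemma 2.1, the remaining terms exceed $b_0/2$ in at most $C\delta^2\gamma^{1/4}k$ coordinates. Summing over $j$ and over $s\le4K$ proves (c). ∎

### A.4 Proof of Lemma 3.4

*Step 1: removing a column.* Fix $j$. Let $\mathcal G_j$ be generated by $y$ and $(A_i,x_i^*)_{i\ne j}$. The *cavity run* is GAITA with coordinate $j$ frozen at zero, and it is $\mathcal G_j$-measurable. Let $r^s$ be its residual when it skips $j$ in sweep $s+1$, and let $t_s^{(j)}$ be its remaining movement. The true run equals the cavity run until the first $s$ with $|A_j^Tr^s|>\theta$.

Put $V=\sigma^2k$ and $\tilde w=w+A_jx_j^*$, which is $\mathcal G_j$-measurable. Given $x_j^*=a$, the $m$ pairs of entries of $\sqrt m(\tilde w,A_j)$ are independent Gaussians with the first of the following covariances:

$$
\begin{pmatrix}V+a^2&a\\a&1\end{pmatrix},\qquad\begin{pmatrix}V&a\\a&1+a^2/V\end{pmatrix}.
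$$

Replacing it by the second costs a total relative entropy of $ma^4/(2V^2)$. At a total variation cost $o(1)$, uniformly in $j$, we may therefore assume that $\tilde w$ has the law of $w$ and

$$
A_j=a\tilde w/V+g/\sqrt m .
$$

Here $g$ is a standard Gaussian vector, $a\sim\mathcal N(0,1)$ for $j\in I^*$, and $a=0$ otherwise. The variables $a,g$ and $\mathcal G_j$ are independent. The cavity run now follows our model with one column fewer, so the earlier lemmas apply to it. We work on the $\mathcal G_j$-measurable event where their conclusions hold.

Define

$$
\alpha(r)=\langle\tilde w,r\rangle/V,\qquad\zeta(r)=\langle g,r\rangle/\sqrt m,\qquad\Theta(r)=\frac{\theta-\zeta(r)}{\alpha(r)} .
$$

Lemma 2.1 gives $|\alpha(r^s)-1|\le C\delta$. Thus $A_j^Tr^s>\theta$ exactly when $a>\Theta(r^s)$.

By Lemma 3.2, $\|r^s-r^{s'}\|^2\le C|H_s-H_{s'}|$, where $H_s=t_s^{(j)}+t_{s+1}^{(j)}$. So the increments of the Gaussian process $\zeta(r^s)$ are dominated by those of a Brownian motion at the times $CH_s/m$. The Sudakov-Fernique inequality and Gaussian concentration [15] give the subgaussian bounds

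$$
\Big\|\sup_{s\ge S}|\zeta(r^s-r^S)|\Big\|_{\psi_2}\le C\sqrt{t_S^{(j)}/m},\qquad
\Big\|\sup_s|\zeta(r^s)|\Big\|_{\psi_2}\le C\sqrt\gamma.\tag{A.6}
$$

Call an iterate *lean* if it has at most $C\gamma^{1/4}k$ nonzero entries outside $I^*$. On the union of two lean supports, $A^T\tilde w$ has norm at most $C\sqrt{\gamma k}$ by Lemma 2.1. The corresponding residuals therefore satisfy $|\alpha(r')-\alpha(r)|\le C\|r'-r\|/\sqrt m$, and so

$$
\Big|\Theta(r')-\Theta(r)+\frac{\zeta(r'-r)}{\alpha(r')}\Big|\le C(1+|\zeta(r)|)\frac{\|r'-r\|}{\sqrt m}.\tag{A.7}
$$

All iterates in the first $4K+1$ sweeps are lean by Lemma 3.3(b).

*Step 2: the relaxation has many directions.* For $a>\theta$, $\phi_s(a)$ increases strictly to a limit $\phi_\infty(a)\le a$. Put $f_s=\phi_\infty-\phi_s$, which is odd and vanishes on $[-\theta,\theta]$. We claim that $f_s/\|f_s\|$ tends weakly to zero in $L^2(\mathcal N(0,1))$.

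Let $z_s(a)=(1-\mu)\phi_s(a)+\mu a$, which increases in both $s$ and $a$. For $a>\theta$,

$$
(1-\mu)\mathcal T'(z_\infty(a))\le\frac{f_{s+1}(a)}{f_s(a)}\le(1-\mu)\mathcal T'(z_s(a)).
$$

Recall that $\mathcal T'$ is strictly decreasing. For each $b>0$, the decay of $f_s$ on $[\theta+b,\infty)$ is therefore exponentially faster than on $(\theta,\theta+b/2)$. The normalized mass concentrates at $\pm\theta$, which proves the claim.

Let $K\le S\le3K$, and let $p$ be the fraction of $I^*$ preceding $j$. For fixed $s,s'$, Lemmas 2.1 and 3.3(b) and the law of large numbers give

$$
\Big|\tfrac1k\langle r^s-r^S,r^{s'}-r^S\rangle-p\langle f_{s+1},f_{s'+1}\rangle-(1-p)\langle f_s,f_{s'}\rangle\Big|\le\varepsilon_\gamma .
$$

Consequently, for any $n$ we can fix $s_1,\dots,s_n$ with the following property. For small $\gamma$, uniformly in $p$, the vectors $r^{s_i}-r^S$ have norms at least $c_n\sqrt k$ and pairwise correlations as small as we prescribe.

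*Step 3: late activations.* Call $j$ *late* if its first activation occurs after sweep $S+1$. For $j\notin I^*$ this has conditional probability at most $2e^{-c/\gamma}$, by (A.6). For $j\in I^*$ put $t=t_S^{(j)}$. We claim that

$$
\mathbf P(j\text{ is late}\mid\mathcal G_j)\le\varepsilon_\gamma(\gamma+t/k).\tag{A.8}
$$

By symmetry it suffices to treat positive activations. Such an activation requires

$$
\inf_{s>S}\Theta(r^s)<a\le\min_{s\le S}\Theta(r^s).
$$

Its probability is at most the expected length of this interval. That length is at most $C\delta$ by (A.6), which proves (A.8) when $t>\gamma^{1/4}k$.

Suppose now that $t\le\gamma^{1/4}k$. Then all later iterates are lean. By (A.6) and (A.7), $W=\sup_{s\ge S}|\Theta(r^s)-\Theta(r^S)|$ satisfies $\mathbf EW^2\le Ct/m$. The interval has length at most $W$, and it is empty outside the event

$$
E=\{\Theta(r^s)\ge\Theta(r^S)-W\text{ for all }s\le S\}.
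$$

Except with probability $\varepsilon_\gamma$, we have $W\le c_n\sqrt{k/m}$ and $|\zeta(r^S)|\le1$. In that case $E$ and (A.7) force

$$
\langle g,r^{s_i}-r^S\rangle\le C\|r^{s_i}-r^S\|,\qquad i=1,\dots,n,
$$

with $C$ independent of $n$. By Step 2 this has probability at most $2\Phi(C)^n$, where $\Phi$ is the normal distribution function. Since $n$ is arbitrary, $\mathbf P(E)\le\varepsilon_\gamma$. Cauchy-Schwarz now bounds the expected length by $\varepsilon_\gamma\sqrt{t/m}$, which gives (A.8).

By (A.6), $j$ is never activated with conditional probability at least $c$. On that event $t_S^{(j)}=t_S$. Hence $\mathbf E\,\bar t_S^{(j)}\le C\,\mathbf E\,\bar t_S+o(k)$. Summing over $j$,

$$
\mathbf E\,\#\{\text{late }j\}\le\varepsilon_\gamma(\gamma k+\mathbf E\,\bar t_S)+o(k).\tag{A.9}
$$

*Step 4: the remaining descent.* Put $x=x^{S+1}$, $d=x-x^S$ and $\Delta=x^\infty-x$. By (2.3), the vector

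$$
\chi=A^T(y-Ax)+\big((1-\mu^{-1})I+U\big)d
$$

satisfies $|\chi_j|\le\theta$, and $\chi_j=\lambda q\operatorname{sgn}(x_j)|x_j|^{q-1}$ when $x_j\neq0$. Expanding the objective,

$$
T_\lambda(x^\infty)-T_\lambda(x)\ge\tfrac{1-C\delta}2\|\Delta\|^2-C\|d\|\|\Delta\|+\sum_j\big[\lambda|x_j^\infty|^q-\lambda|x_j|^q-\chi_j\Delta_j\big].
$$

If $|x_j|>\bar\eta$, then $x_j$ minimizes $(u-x_j-\bar\mu\chi_j)^2/(2\bar\mu)+\lambda|u|^q$. The bracket is then at least $-\Delta_j^2/(2\bar\mu)$. If $x_j=x_j^\infty=0$, the bracket vanishes.

Let $F$ count the remaining coordinates. For them the bracket is at least $-C(1+|\Delta_j|)$. As $\bar\mu>1$, the terms linear in $\Delta$ can be absorbed, and

$$
c\,t_{S+1}\le T_\lambda(x)-T_\lambda(x^\infty)\le C(\|d\|^2+F).
$$

By Lemma 3.3(a), each coordinate counted by $F$ is late, or is not $b_0$-calm, or moves by at least $\mu b_0$ in the next sweep. Lemma 3.3(c) and (A.9) therefore give

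$$
\mathbf E\,\bar t_{S+2}\le C(\mathbf E\,\bar t_S-\mathbf E\,\bar t_{S+2})+\varepsilon_\gamma(\gamma k+\mathbf E\,\bar t_S)+o(k).
$$

Thus $\mathbf E\,\bar t_{S+2}\le(1-c)\mathbf E\,\bar t_S+\varepsilon_\gamma\gamma k+o(k)$. Apply this for $S=K,K+2,\dots,3K-2$. Since $(1-c)^K/\gamma\to0$, the lemma follows. ∎

### A.5 Proof of Theorem 3.5

Call the run on $y$ the first run, and the run on $y+v$ the second. Since $\|v\|\to0$, the laws of $w$ and $w+v$ are $o(1)$ apart in total variation. So Lemmas 3.2–3.4 hold for both runs.

Let $Z$ be the set of coordinates that stay zero during the first $3K$ sweeps of the first run. For $j$ in the middle third of $I^*$, put

$$
X_j=\mathbf 1\{j\in Z,\ x_j^1(y+v)\ne0\}.
$$

*Step 1: one coordinate.* Use the notation of A.4. At its first visit to $j$, the second run has residual $r^0+\rho$. Here $\rho$ is $\mathcal G_j$-measurable, and $\|\rho\|^2\ge c\gamma k$ w.h.p. by Theorem 3.1(b). Both iterates are lean and $\|v\|=o(1)$, so (A.7) also applies to $r^0$ and $r^0+\rho$.

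Let $e$ be the unit vector along $\sum_{i>j}A_i\phi_1(x_i^*)$. The vector $\rho-v$ involves only columns before $j$. By Lemmas 2.1 and 3.3(b) and the monotonicity of $\phi_s$,

$$
|\langle e,\rho\rangle|\le C\delta\|\rho\|,\qquad\langle e,r^0-r^s\rangle\ge c\sqrt k\quad(1\le s\le3K).
$$

By (A.6), the symmetric set

$$
\Big\{g:\ |\langle g,\rho\rangle|\le C\|\rho\|,\ \ \sup_s|\langle g,r^s\rangle|\le C\sqrt k\Big\}
$$

has Gaussian measure at least $\frac12$. Its translate by $M_1\rho/\|\rho\|+M_2e$ has measure at least $\frac12\exp(-(M_1+M_2)^2/2)$.

Given a constant $M$, choose $M_1$ large, then $M_2$ large, and then $\gamma$ small. On the translate,

$$
\langle g,\rho\rangle\ge M\|\rho\|,\qquad\langle g,r^0-r^s\rangle\ge M\sqrt k\quad(1\le s\le3K),\qquad\sup_s|\zeta(r^s)|\le\varepsilon_\gamma .
$$

For $M$ large enough, (A.7) gives

$$
\Theta(r^0+\rho)\le\Theta(r^0)-c\gamma,\qquad\Theta(r^s)\ge\Theta(r^0)\quad(s\le3K).
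$$

Also $|\Theta(r^0)-\theta|\le\varepsilon_\gamma$. If $\Theta(r^0)-c\gamma<a<\Theta(r^0)$, the second run activates $j$, while the fields of the first run remain in $(0,\theta)$. Thus $X_j=1$ has conditional probability at least $c\gamma$. In the original model, uniformly over $G\in\mathcal G_j$,

$$
\mathbf P(G,\ X_j=1)\ge c\gamma\,\mathbf P(G)-o(1).\tag{A.10}
$$

*Step 2: many coordinates.* Let $\mathcal H_j$ be generated by $Z$ and $(X_i)_{i<j}$. On $\{j\in Z\}$ these variables coincide with $\mathcal G_j$-measurable ones, because the first run equals the cavity run for $3K$ sweeps. So (A.10) gives

$$
\mathbf P(H,\ X_j=1)\ge c\gamma\,\mathbf P(H,\ j\in Z)-o(1)
$$

uniformly over $H\in\mathcal H_j$. Equivalently, $\mathbf E(X_j\mid\mathcal H_j)\ge c\gamma\mathbf 1\{j\in Z\}$ up to an error of expectation $o(1)$.

By Lemma 3.3(b), $Z$ contains at least $ck$ indices of the middle third w.h.p. Lemma 2.2 now shows that $\sum_jX_j\ge c\gamma k$ w.h.p.

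*Step 3: passing to the limit.* A coordinate with $X_j=1$ lies in the second limit support and not in the first, with two possible exceptions. It may fail to be $b_0$-calm in the second run, or it may change sign after sweep $3K$ in one of the runs. Each such sign change contributes at least $\eta^2$ to $t_{3K}$. By Lemmas 3.3(c) and 3.4, the expected number of exceptions is at most $\varepsilon_\gamma\gamma k+o(k)$. Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 4.1

In this proof, constants may depend on $\gamma$. Take $n=\lfloor m^{2/3}/\log^2m\rfloor$ and $J=\lfloor\min(N,m/4)\rfloor$. We write $x_{<j}$ for $x$ with the coordinates $i\ge j$ set to zero.

*Step 1: an auxiliary sweep.* Let $A'=A+\epsilon\tilde A$, where $\epsilon=m^{-5}$ and $\tilde A$ is an independent copy of $A$. Run one sweep on $(A',y)$. Denote its output, residuals and fields by $x'$, $r_j'$ and $h_j'$.

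Put $\rho_j=r_j'-r_j$, and let $e_j$ be its direction. Until the first sign disagreement with the true sweep,

$$
\|\rho_{j+1}\|\le\big(1+C(A_j^Te_j)^2\big)\|\rho_j\|+C\epsilon\sqrt m .
$$

By (A.2), applied conditionally on $\tilde A$, the two fields differ by at most $m^{-3}$. By (A.1) and (A.3), w.h.p. no true field lies within $m^{-2}$ of $\pm\theta$. So there is no disagreement, and $\|x'-x^1\|=o(1)$.

When $|x_j^*|\le1$, the true field has conditional density at least $c$ on $[\theta,\theta+1]$. W.h.p. such indices make up at least half of every interval of length at least $\log^{3/2}m$. Apply Lemma 2.2 with a union bound over intervals and dyadic scales. W.h.p., for all intervals $B$ and all $b\le1$ with $|B|b\ge\log^{3/2}m$,

$$
\#\{j\in B:\ \theta<h_j'<\theta+b\}\ge c|B|b.\tag{A.11}
$$

*Step 2: what the method leaves unknown.* Give the method $x^*$, $w$, $Ax^*$ and $A\hat x$. Also give it the products of $A^T$ with $w$ and with every vector $Au$ it has received. Let $\mathcal W$ be the span of the vectors multiplied by $A$. Let $\mathcal U$ be the orthogonal complement of those multiplied by $A^T$. Then

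$$
\hat x\in\mathcal W,\qquad\dim\mathcal W\le n+2,\qquad\dim\mathcal U\ge m-n-3,\qquad P_{\mathcal U}y=0,
$$

where $P$ denotes orthogonal projection.

Condition on all this information and on the random bits of the method. Each query is a linear observation chosen from the past. By induction, the unobserved block $P_{\mathcal U}AP_{\mathcal W^\perp}$ keeps its original Gaussian law. Moreover, $P_{\mathcal U}AP_{\mathcal W}=0$. In an orthonormal basis of $\mathcal U$, the rows of $P_{\mathcal U}A'$ are therefore i.i.d. $\mathcal N(0,\Gamma/m)$, with $\Gamma=P_{\mathcal W^\perp}+\epsilon^2I$. They are independent of the other rows of $A'$.

Let $\nu_j$ be the variance of coordinate $j$ of $\mathcal N(0,\Gamma)$ given the earlier coordinates. Then $\nu_j\le1+\epsilon^2$ and $\prod_j\nu_j=\det\Gamma\ge\epsilon^{2(n+2)}$. Call $j$ *regular* if $\nu_j\ge\frac12$. All but $Cn\log m$ indices are regular.

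Given also $A_1',\dots,A_{j-1}'$, the field $h_j'$ is Gaussian. Its standard deviation $\omega_j$ is at least $\sqrt{\nu_j/m}\,\|P_{\mathcal U}A'x'_{<j}\|$. A Gaussian matrix with $m-o(m)$ rows, at most $m/4$ columns and entries of variance $1/m$ has smallest singular value at least $c$ w.h.p. [15]. Apply this on the image of the first $J$ coordinates under $\Gamma^{1/2}$. For all regular $j\le J$ we get

$$
\omega_j\ge c\,\operatorname{dist}(x'_{<j},\mathcal W)/\sqrt m.\tag{A.12}
$$

*Step 3: two counting inequalities.* Let $\pi_j$ be the smaller of the conditional probabilities of $\{h_j'>\theta\}$ and $\{h_j'\le\theta\}$. Put $\Pi_j=\sum_{i<j}\pi_i$.

For any fixed $u\in\mathcal W$, the event $|x_i'-u_i|\ge\eta/2$ has conditional probability at least $\pi_i$. For each $j$, the ball of radius $m^2$ in $\{u_{<j}:u\in\mathcal W\}$ has a $1$-net of size $m^{Cn}$. W.h.p. this ball contains the projection of $x'_{<j}$. Applying Lemma 2.2 to every net point, we find that w.h.p., for all $j$,

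$$
\min_{u\in\mathcal W}\|(x'-u)_{<j}\|^2\ge c\,\Pi_j-Cn\log m.\tag{A.13}
$$

Next let $\omega\le e^{-4}$, $\Lambda=\log(1/\omega)$ and $b(\omega)=\omega/\Lambda$. If $\omega_j\ge\omega$, then $|h_j'-\theta|\le b(\omega)$ has conditional probability at most $C\pi_j+\omega^2$. To see this, let the mean of $h_j'$ lie $M$ standard deviations from $\theta$, so that $\pi_j=\Phi(-M)$. The probability is at most $\Phi(-M+1/\Lambda)$. This is at most $C\Phi(-M)$ for $M\le\Lambda+1$, and at most $e^{-\Lambda^2/2}\le\omega^2$ otherwise.

Lemma 2.2 then gives, w.h.p., for all $j$ and all dyadic $\omega\in[1/m,e^{-4}]$,

$$
\#\{i<j:\ \omega_i\ge\omega,\ |h_i'-\theta|\le b(\omega)\}\le C(\Pi_j+m\omega^2+\log m).\tag{A.14}
$$

The rest of the argument is deterministic.

*Step 4: an initial amount of uncertainty.* Divide $[1,J/2]$ into $12n$ consecutive blocks of length $B\asymp m/n$. By (A.11), $x'$ has norm at least $c_1\sqrt B$ on each block. Call a block *bad* if it contains an index $j$ with $\operatorname{dist}(x'_{<j},\mathcal W)<c_1\sqrt B/4$.

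There are at most $6n$ bad blocks. Otherwise, choose such indices in $3n$ pairwise nonadjacent blocks. The $3n-1$ successive differences of the vectors $x'_{<j}$ are orthogonal. Each has at least $3/4$ of its squared norm in $\mathcal W$. This would give $\dim\mathcal W\ge\frac34(3n-1)$, a contradiction.

By (A.12), the regular indices in the other blocks have $\omega_j\ge\omega$ for a dyadic $\omega\asymp n^{-1/2}$. Here $B\,b(\omega)\asymp\log^2m$. By (A.11), the left side of (A.14) at the end of these blocks is at least $cn\log^2m-Cn\log m$. Since $m\omega^2=o(n)$,

$$
\Pi_{\lfloor J/2\rfloor+1}\ge cn\log^2m .
$$

*Step 5: amplification.* Suppose that $\Pi_j\ge\Pi$, where $cn\log^2m\le\Pi\le c_0m$. By (A.12) and (A.13), all regular $i\in[j,J]$ have $\omega_i\ge\omega$ for a dyadic $\omega\asymp\sqrt{\Pi/m}$. Put $j'=j+\lceil m\sqrt\omega\rceil$. If $j'\le J$, then (A.11) and (A.14) give

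$$
\Pi_{j'}\ge\frac{c\,m\,\omega^{3/2}}{\log(1/\omega)}-Cm\omega^2\ge2\Pi ,
$$

provided that $c_0$ is small.

Repeat this doubling. The lengths of the intervals add up to at most $Cc_0^{1/4}m+O(\log m)$, which is less than $J/3$ for small $c_0$. Therefore $\Pi_J\ge c_0m$. Since $\hat x\in\mathcal W$, (A.13) yields $\|\hat x-x'\|^2\ge cm$. Step 1 finishes the proof. ∎
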